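# Latent Mechanism Shifts without Distinguishable Noise: Ambiguous with Two Environments, NP-Hard with Three

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study linear mixtures of $d$ latent variables that follow a linear non-Gaussian causal model, whose graph may differ between environments. Chen et al. (2024) showed that the nodes whose mechanisms shift can be listed efficiently if every node has its own recognizable noise distribution. They left open whether this assumption can be relaxed, and later work has removed it for a fixed causal graph. We show what is lost without it when edges may reverse.

With identical noise and two environments, we describe exactly which lists fit the data. Their length can range from $1$ to $d$. More environments can remove the ambiguity: for generic soft shifts, they determine how independent components match across environments if and only if no node has exactly two different weight vectors.

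Our main result is that a uniquely determined list can still be intractable. Given the exact distributions, and promised that all models agree on the answer, counting the shifted nodes is NP-hard with three environments. With four, it is NP-hard under randomized reductions to distinguish one shifted node from $d^{1-\varepsilon}$, even when the two environments being compared share all but one independent component.

## 1 Introduction

When a distribution changes, we often want to know which causal mechanisms are responsible. Chen et al. [1] answer this for observations $X=GZ$, where $G$ is unknown and the latent vector $Z$ follows a linear structural causal model. Their interventions may add, delete or reverse edges.

Their method runs independent component analysis (ICA) in each environment, which returns one unmixing row per node in an unknown order. It matches rows across environments by their noise distributions, and reports a node as shifted if its matched rows differ. The matching step requires noise laws that are pairwise different and constant across environments. Relaxing this requirement is the first limitation named in [1].

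It is tempting to skip the matching step and report the rows of one environment that do not reappear in the other. Consider, however, a chain and its reversal, with identical symmetric noise:

$$Z_1=\epsilon_1,\ \ Z_{t+1}=Z_t+\epsilon_{t+1}\qquad\text{and}\qquad Z_d=\epsilon_d,\ \ Z_t=Z_{t+1}+\epsilon_t. \tag{1}$$

All $d$ mechanisms change. Yet the $d-1$ increments $Z_{t+1}-Z_t$ are independent components in both environments. Each has merely passed to a neighbouring node.

Without distinguishable noise, the only information about which row belongs to which node is that a single choice of latent variables makes every environment acyclic. We ask what this information determines and how hard it is to use.

**Contributions.**

1. **Hardness.** Listing shifted nodes is NP-hard with three environments and inapproximable with four, even on identifiable instances (Theorem 2). Three is the smallest number of environments for which hardness is possible.
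2. **Two environments.** We find all lists consistent with the data (Theorem 3). A consequence is that, under the assumptions of [1] and with the noise laws of its experiments, every method needs $\Omega(d^3)$ samples in the worst case (Corollary 1).
3. **Identifiability.** We give conditions under which the noise assumption can be dropped for generic weights. For soft shifts, they are necessary and sufficient for the matching to be determined (Theorem 4).

## 2 Related Work

**Causal representation learning.** Squires et al. [2] identify linear causal representations from one perfect intervention per node. Jin and Syrgkanis [3] allow general environments on one graph and match components by their noise laws. H. Chen, Liu and Wang [4] remove that noise assumption with a new matching procedure, again for one graph. Lee, Jin and Aragam [5] use only covariances, with interventions that switch off nodes of one graph. We know of no earlier work that combines indistinguishable noise with changing causal orders. Theorem 2 shows that efficient matching procedures do not extend to this setting unless $\mathrm P=\mathrm{NP}$.

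**Direct estimation of mechanism shifts.** For observed variables, shifts can be located without estimating each graph [6, 7]. The latent version is due to [1]. The phenomenon in (1), where an unchanged equation is solved for a different variable, is familiar from Simon's causal ordering [8] and from work on reversible mechanisms [9].

**Independent component analysis.** With observed variables, acyclicity assigns ICA rows to nodes uniquely [10], whereas cyclic models allow several assignments [11]. We use the following form of ICA identifiability.

**Theorem 1** ([12]). *Let $X=\Gamma\epsilon$, where $\Gamma$ has full column rank and $\epsilon$ has independent, centred, unit-variance coordinates, at most one of them Gaussian. Then the law of $X$ determines the columns of $\Gamma$ up to order and sign.*

## 3 Problem Setting

We use the model of [1]. In environment $k\in[K]$,

$$X^{(k)}=GZ^{(k)},\qquad Z^{(k)}=A^{(k)}Z^{(k)}+(\Omega^{(k)})^{1/2}\epsilon^{(k)}.$$

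Here $G$ has full column rank $d$, the matrix $\Omega^{(k)}$ is positive diagonal, and $\epsilon^{(k)}$ satisfies the conditions of Theorem 1. The graph with an edge $j\to i$ whenever $A^{(k)}_{ij}\ne0$ is acyclic and may depend on $k$.

Put $H=G^\dagger$, $B^{(k)}=(\Omega^{(k)})^{-1/2}(I-A^{(k)})$ and $M^{(k)}=B^{(k)}H$. The distributions determine the row space $V$ of $H$. By Theorem 1, they also determine the unordered set $\mathcal B_k$ of rows of $M^{(k)}$, up to signs. Each $\mathcal B_k$ is a basis of $V$. We identify a row with its negative, and call a row of $\mathcal B_k\cap\mathcal B_l$ *shared* by $k$ and $l$.

**Assumption 1 (Identical noise).** All noise variables have one known symmetric non-Gaussian law, such as the Laplace law.

**Definition 1 (Shifts).** Node $i$ is *shifted* between $k$ and $l$ if $B_i^{(k)}\neq B_i^{(l)}$ or its noise law changes. Since latent nodes have no observable names, we record each shifted node by its row in environment $k$. This gives a set $S^{(k,l)}\subseteq\mathcal B_k$. The set is *identifiable* if all models with the given distributions agree on it.

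**Definition 2 (Explanations).** An *explanation* of $\mathcal B_1,\dots,\mathcal B_K$ consists of a basis $(h_x)_{x\in[d]}$ of $V$, whose elements we call *nodes*, and an ordering of each $\mathcal B_k$. We require every initial segment of every ordering to span a *coordinate subspace*, meaning a subspace spanned by nodes.

Each row $b\in\mathcal B_k$ adds one node to the span of its predecessors. We call this node its *label* $\ell_k(b)$. The labels transfer the ordering of $\mathcal B_k$ to an order $<_k$ on nodes. If $\operatorname{supp}(b)$ denotes the support of $b$ in the basis $(h_x)$, then

$$\ell_k(b)\text{ is the }<_k\text{-last element of }\operatorname{supp}(b). \tag{2}$$

We write $V_k(<x)$ and $V_k(\le x)$ for the spans of the corresponding initial segments, and $V_k(<b)$ for $V_k(<\ell_k(b))$. Angle brackets denote linear spans. Sums and intersections of coordinate subspaces are again coordinate subspaces.

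**Proposition 1.** *Every model gives an explanation in which row $x$ of $M^{(k)}$ has label $x$. Under Assumption 1, every explanation arises in this way, and $b\notin S^{(k,l)}$ if and only if $b$ is shared and $\ell_k(b)=\ell_l(b)$.*

We also use a standard consequence of the Bruhat decomposition [13].

**Fact 1.** *For any two complete flags of a finite-dimensional vector space, there is a basis such that every member of either flag is spanned by part of that basis.*

**Remark 1.** Suppose all graphs are known to share a topological order. Then the change of basis from $\mathcal B_k$ to $\mathcal B_l$ is a permuted triangular matrix. Its support has a unique perfect matching, which matches the rows as in [10]. The difficulties below therefore come from allowing the order to change.

## 4 Limits on Identifying Shifts

Our main result concerns the following task. The input is a list of rational bases $\mathcal B_1,\dots,\mathcal B_K$, so ICA has already been solved exactly. We are promised that they come from a model satisfying Assumption 1 and that $S^{(1,2)}$ is identifiable. We must count its elements.

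**Theorem 2 (Hardness).** *Under this promise:*

*(a) For $K=3$, no polynomial-time algorithm distinguishes $|S^{(1,2)}|=2$ from $|S^{(1,2)}|=3$, unless $\mathrm P=\mathrm{NP}$.*

*(b) For $K=4$ and any fixed $\varepsilon\in(0,1)$, no polynomial-time algorithm distinguishes $|S^{(1,2)}|=1$ from $|S^{(1,2)}|\ge d^{1-\varepsilon}$, unless $\mathrm{RP}=\mathrm{NP}$. This holds even if $\mathcal B_1$ and $\mathcal B_2$ differ in one row.*

*(c) If $K$ may grow, no polynomial-time algorithm distinguishes $|S^{(1,2)}|=1$ from $|S^{(1,2)}|=2$, unless $\mathrm P=\mathrm{NP}$. This holds even if all entries lie in $\{0,\pm1\}$.*

We first examine when the promise holds, and then describe the constructions. All proofs are in Appendix B.

### 4.1 Two environments

Whether a shared row is shifted depends only on which rows precede it.

**Proposition 2.** *In any explanation, a row $u$ shared by $k$ and $l$ has $\ell_k(u)\ne\ell_l(u)$ if and only if $u\in V_k(<u)+V_l(<u)$.*

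Let $S_0=\mathcal B_1\setminus\mathcal B_2$. Expand the unshared rows of $\mathcal B_2$ in the basis $\mathcal B_1$, and let $S_1$ be the set of shared rows that receive a nonzero coefficient.

**Theorem 3.** *Under Assumption 1, every model satisfies*

$$S_0\subseteq S^{(1,2)}\subseteq S_0\cup S_1 .$$

*If $K=2$, every set in this interval is realized by a model with the given distributions.*

For $K=2$, the list is thus identifiable exactly when $S_1=\emptyset$, and it is then found by comparing rows. In example (1), all $2^{d-1}$ sets containing the unshared row are possible.

The ambiguity persists, quantitatively, when the noise laws are distinct but close. Write $\eta(\mu,\nu)=1-\int\sqrt{d\mu\,d\nu}$ for the squared Hellinger distance.

**Corollary 1.** *Let the nodes have known, symmetric, pairwise different noise laws $\mu_1,\dots,\mu_d$. Suppose a procedure returns $|S^{(1,2)}|$ with probability at least $3/4$ in every two-environment model. Then it needs*

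$$N\ge \frac1{16\min_{i\ne j}\eta(\mu_i,\mu_j)}$$

*samples per environment. For the standardized generalized normal laws with exponents $1,\dots,d$ used in [1], this is $\Omega(d^3)$.*

The sample complexity discussion in [1] assumes that the rows have been sorted correctly. Efficient ICA needs only about $d^2$ samples [14], so for these laws the sorting is the more expensive step.

### 4.2 Identifiability from more environments

Call $A^{(k)}_y$ the *weight vector* of node $y$ in environment $k$. Fix the graphs and, for each node, the pattern of environments in which its weight vectors coincide. Give each distinct weight vector its own free parameters. *Generic* means outside a proper algebraic subset of this parameter space. The noise variances remain arbitrary.

**Assumption 2 (Repeated graphs).** Suppose the parent set of $y$ is not the same in all environments. Then for every environment in which $y$ has parents, some other environment has the same graph and a different weight vector at $y$.

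This assumption is vacuous for soft shifts, where all graphs coincide.

**Theorem 4.** *Consider a model with generic weights that satisfies Assumption 2. Its noise laws may coincide between nodes and may change between environments.*

*(a) If no node has exactly two distinct weight vectors, then every explanation matches rows across environments as the true model does. Hence every $S^{(k,l)}$ is identifiable.*

*(b) If all graphs coincide and some node has exactly two distinct weight vectors, then some explanation matches the rows differently.*

The competing models in (a) are unrestricted. They need not be generic or satisfy Assumption 2. For soft shifts, the theorem says that changing a node's weights once leaves the matching ambiguous, while changing them twice resolves it.

### 4.3 Encoding subset sums in an environment

Fix positive integers $w_1,\dots,w_n$. Let $V=W\oplus\langle\mathcal Y\rangle$, where $\dim W=m$ and $\mathcal Y$ is a set of independent *padding* vectors. The first two environments are

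$$\mathcal B_k=\mathcal C_k\cup\mathcal Y\qquad(k=1,2),$$

where $\mathcal C_1,\mathcal C_2$ are bases of $W$.

Each further environment is built from a family $\mathcal C_k(\theta)$ of $m$ vectors in $W$. Some are fixed, and the others move with $\theta$ as $a_j+\theta v_j$. Every moving vector receives its own padding vectors $y_{j1},\dots,y_{jn}$ and is replaced by the rows

$$a_j+\sum_{i=1}^n y_{ji},\qquad\qquad y_{ji}-w_iv_j\quad(i\in[n]). \tag{3}$$

The other rows of $\mathcal B_k$ are the fixed vectors and the padding vectors of other environments. These rows form a basis whenever $\mathcal C_k(\sum_i w_i)$ does.

An explanation can eliminate $y_{ji}$ from the first row of (3) in two ways. It can work modulo $y_{ji}$, or it can subtract the row $y_{ji}-w_iv_j$. What remains is $a_j+\theta v_j$, where $\theta$ is a subset sum of the $w_i$.

For part (b), fix integers $\tau_0\ne\tau_1$ and a basis $z_1,\dots,z_m$ of $W$. Put $u_t=z_{t+1}-z_t$ and $\xi=(\theta-\tau_1)/(\tau_0-\tau_1)$. Take generic vectors

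$$L_j\in\langle z_1,\dots,z_j\rangle,\qquad R_j\in\langle z_j,\dots,z_m\rangle,\qquad D_j\in W,$$

and set

$$\begin{aligned}
\mathcal C_1&=\{z_1,u_1,\dots,u_{m-1}\},&\mathcal C_3(\theta)&=\{(1-\xi)L_j+\xi D_j: j\in[m]\},\\
\mathcal C_2&=\{z_m,u_1,\dots,u_{m-1}\},&\mathcal C_4(\theta)&=\{(1-\xi)R_j+\xi D_j: j\in[m]\}.
\end{aligned}\tag{4}$$

The first two bases are those of example (1). Suppose exactly one of $\tau_0,\tau_1$ is a subset sum. We will show that every explanation shifts one node if it is $\tau_0$, and $m$ nodes if it is $\tau_1$. The case $n=0$ gives an extremal example.

**Corollary 2.** *For every $d\ge2$ there are four environments, satisfying Assumption 1, such that $\mathcal B_1$ and $\mathcal B_2$ differ in one row but all $d$ nodes shift between them in every model. No such example has three environments.*

**Remark 2.** Part (c) also applies to algorithms that work from samples under the assumptions of [1], with the conclusion $\mathrm{RP}=\mathrm{NP}$. Perturb the noise laws by an exponentially small amount in total variation, making them pairwise different. Polynomially many samples cannot detect this change. They do determine the answer, because the formula encoded in Appendix B.6 can be read from the covariance matrices.

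## 5 Concluding Remarks

Distinguishable noise does two jobs in [1]. It makes shifts identifiable from two environments, and it makes them easy to compute. Additional environments can take over the first job under the conditions of Theorem 4. In the worst case they cannot take over the second, even approximately. It remains open to characterize generic identifiability without Assumption 2, and to determine the best approximation ratio for three environments.

## Appendix A. Limitations

The lower bounds are worst-case statements and use symmetric noise. They rely on equations that survive an edge reversal, as in (1), which has probability zero if the new weights are drawn independently from a density. Parts (a) and (b) of Theorem 2 use numbers with polynomially many bits. Part (c) avoids this but needs more environments.

## Appendix B. Detailed Proofs

### B.1 Proofs of Propositions 1 and 2, Theorem 3 and Corollary 1

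*Proof of Proposition 1.* Let $h_x$ be row $x$ of $H$. Row $x$ of $M^{(k)}$ combines $h_x$, with a positive coefficient, and the parents of $x$. Listing the rows in topological order therefore gives an explanation.

Conversely, take an explanation and sign each row so that its coefficient on its label is positive. The coefficient matrix $B^{(k)}$ is triangular in the order $<_k$ and has a positive diagonal. It therefore equals $\Omega^{-1/2}(I-A)$ for a positive diagonal $\Omega$ and an acyclic $A$. Taking $G=H^\dagger$ gives the required distributions, since the noise is symmetric.

Finally, $B^{(k)}_x$ and $B^{(l)}_x$ both have a positive entry at $x$. They are equal exactly when the rows labelled $x$ agree up to sign. ∎

*Proof of Proposition 2.* If both labels equal $x$, then $x\in\operatorname{supp}(u)$ but $h_x$ lies in neither summand. So $u$ is not in the sum. If the labels differ, then (2) shows that every element of $\operatorname{supp}(u)$ strictly precedes the label of $u$ in at least one of the two orders. So $u$ is in the sum. ∎

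*Proof of Theorem 3.* Unshared rows are shifted by Proposition 1. If $u$ is shared and $u\notin S_1$, then all other rows of both environments lie in the hyperplane $\langle\mathcal B_1\setminus\{u\}\rangle$. By Proposition 2, $u$ is unshifted.

Now let $K=2$ and $T\subseteq S_1$. In both environments, list the shared rows outside $T$ first, in the same order. List the unshared rows next. List $T$ last, in opposite orders in the two environments. By Fact 1, these orderings belong to an explanation.

Proposition 2 shows that the first group is unshifted. For $u\in T$, the space $V_1(<u)+V_2(<u)$ contains $\mathcal B_1\setminus\{u\}$ and all unshared rows of $\mathcal B_2$. Since $u\in S_1$, it contains $u$. Hence $S^{(1,2)}=S_0\cup T$. ∎

*Proof of Corollary 1.* Let all nodes other than $i,j$ be isolated, unshifted and directly observed. On $i,j$, compare the following models.

| | Observed $(X_1,X_2)$ | Environment 1 | Environment 2 |
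|---|---|---|---|
| Two shifts | $(Z_i,\,Z_j)$ | $Z_i=\epsilon_i,\ Z_j=Z_i+\epsilon_j$ | $Z_j=\epsilon_j,\ Z_i=Z_j+\epsilon_i$ |
| One shift | $(Z_i,\,Z_i+Z_j)$ | $Z_i=\epsilon_i,\ Z_j=\epsilon_j$ | $Z_j=\epsilon_j,\ Z_i=-Z_j+\epsilon_i$ |

They agree in environment 1. In environment 2, the pair $(X_2,X_2-X_1)$ has law $\mu_j\otimes\mu_i$ or $\mu_i\otimes\mu_j$. With $\eta=\eta(\mu_i,\mu_j)$, the total variation distance between the samples is at most $\sqrt{1-(1-\eta)^{4N}}\le\sqrt{4N\eta}$. It must be at least $1/2$, which proves the first claim.

The standardized generalized normal density is proportional to $\exp(-|x/\alpha|^\beta)$, where $\alpha^2=3\Gamma(1+1/\beta)/\Gamma(1+3/\beta)$. For $\beta\geq1$, this gives $(\log\alpha)'=O(\beta^{-2})$. The variable $Y=|x/\alpha|^\beta$ has the Gamma law of shape $1/\beta$, so $\mathbb E[Y^2(1+\log^2Y)]=O(1/\beta)$.

Up to an additive constant, the score in $\beta$ is $-\beta^{-1}Y\log Y+\beta(\log\alpha)'Y$. The Fisher information is therefore $I(\beta)=O(\beta^{-3})$, and

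$$\eta(\mu_{d-1},\mu_d)\le\tfrac18\sup_{\beta\in[d-1,d]}I(\beta)=O(d^{-3}).\qquad∎$$

### B.2 Proof of Theorem 4

Let $e_1,\dots,e_d$ be the rows of the true $H$. Up to scale, the row of $y$ in environment $k$ is $b^k_y=e_y-\sum_pA^{(k)}_{yp}e_p$. Stack these vectors and the $e_y$ into one matrix. We require every minor that is a nonzero polynomial in the weights to be nonzero. Ranks then equal those obtained with indeterminate weights, which has two consequences.

- **(G1)** If $b_y^k$ lies in the span of rows different from it, then that span contains $e_y$ and $e_p$ for every parent $p$ of $y$ in environment $k$. The reason is that the span does not involve the indeterminates of $b^k_y$.
- **(G2)** Choosing, for every $y$, either $e_y$ or one of its rows gives a basis. The reason is that the determinant equals $1$ at zero weights.

*Proof of (a).* Fix any explanation and abbreviate $\ell_k(b^k_y)$ to $\ell_k(y)$. Let $\Sigma_k(y)$ be the union of $\operatorname{supp}(e_p)$ over $p=y$ and the parents $p$ of $y$ in environment $k$. This set contains $\ell_k(y)$.

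*Step 1. Let $x=\ell_k(y)$ and suppose $b^c_y\ne b^k_y$. Then every $x'\in\Sigma_k(y)$ satisfies $x'\le_kx$ or $x'\le_cx$.*

The coordinate subspace $V_k(<x)+V_c(\le x)$ contains $b^k_y$ and is spanned by other rows. The claim follows from (G1).

*Step 2. Suppose that $\ell_l(y)\in\Sigma_k(y)$ and $\ell_k(y)\in\Sigma_l(y)$ for all $y$. Then $\ell_k=\ell_l$.*

Put $x=\ell_k(y)$ and $x'=\ell_l(y)$. We claim that $x'\le_kx$. If $b^k_y=b^l_y$, this follows from (2). Otherwise $y$ has a third weight vector, in some environment $c$. If $x'>_kx$, then Step 1 gives both $x'<_lx$ and $x'<_cx$. But Step 1 applied to $b_y^l$ gives $x\le_lx'$ or $x\le_cx'$, a contradiction.

Thus $\ell_l(y)\le_k\ell_k(y)$ for every $y$. Both maps are bijections, so they are equal.

In particular, $\ell_k=\ell_l$ whenever $k$ and $l$ have the same graph, because then $\Sigma_k=\Sigma_l$.

*Step 3. If the parent set of $y$ varies, then $\ell_k(y)\in\operatorname{supp}(e_y)$ for every $k$.*

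This is immediate if $y$ has no parents in $k$. Otherwise Assumption 2 gives an environment $l$ with the same graph and $b^l_y\neq b^k_y$. Put $x=\ell_k(y)=\ell_l(y)$ and $E=V_k(<x)+V_l(<x)$.

Let $I$ be the set of true nodes with a row in either initial segment. Since $\ell_k=\ell_l$, we have $\dim E=|I|$ and $y\notin I$. By (G2), one row for each node of $I$ spans $E$, and $e_y\notin E$.

On the other hand, $E+\langle h_x\rangle=E+\langle b_y^k\rangle$ contains $b^l_y$. By (G1) it contains $e_y$. Hence $x\in\operatorname{supp}(e_y)$.

The hypothesis of Step 2 now holds for all $k,l$. For nodes with a fixed parent set it follows from $\Sigma_k(y)=\Sigma_l(y)$, and for the others it follows from Step 3. ∎

*Proof of (b).* Let $j$ have exactly two weight vectors. It has a parent, and we can choose a topological order in which some parent $i$ immediately precedes it. Let $\beta_1\ne\beta_2$ be the two weights of $i\to j$. Replace the nodes $e_i,e_j$ by $h_1=e_j-\beta_1e_i$ and $h_2=e_j-\beta_2e_i$, and list the row of $j$ just before the row of $i$.

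In an environment with weight $\beta_s$, the row of $j$ equals $h_s$ modulo earlier nodes. The two rows together span $\langle h_1,h_2\rangle$ modulo earlier nodes. This is therefore an explanation, and the label of the row of $i$ depends on $s$. ∎

### B.3 Lemmas for the subset sum construction

We reduce from the following promise problem. Given $w_1,\dots,w_n$ and integers $\tau_0\ne\tau_1$, exactly one of which is a subset sum, decide which one is.

An algorithm for this problem solves the NP-complete Subset Sum problem [16], by a self-reduction as in [15]. Given a target $\tau$, run the algorithm with a time limit on $w_1,\dots,w_{n-1}$ and the targets $\tau,\tau-w_n$. Continue with the target it selects, or with either target if it gives no answer. A solvable instance stays solvable, because either choice is correct when both targets are subset sums. After $n$ steps, accept if the target is zero.

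The next three lemmas concern the construction in Section 4.3. We assume that each $\mathcal B_k$ is a basis.

**Lemma 1.** *Let $\theta$ be a subset sum. If $\mathcal C_1,\mathcal C_2,\mathcal C_3(\theta),\dots,\mathcal C_K(\theta)$ have an explanation in $W$, then $\mathcal B_1,\dots,\mathcal B_K$ have one in $V$.*

*Proof.* Write $\theta=\sum_{i\in Q}w_i$, and let $(h_x)$ be the nodes in $W$. For $k\ge3$, let $Y_k$ be spanned by the $y_{ji}$ that belong to environment $k$ and have $i\notin Q$. Define a linear map $\phi_k:W\to Y_k$ on the basis $\mathcal C_k(\theta)$. It sends $a_j+\theta v_j$ to $\sum_{i\notin Q}y_{ji}$ and sends fixed vectors to zero. Put $\Phi=\mathrm{id}+\sum_k\phi_k$.

As nodes, take the vectors $\Phi(h_x)$, the vectors $y_{ji}-w_iv_j$ with $i\in Q$, and a basis of each $Y_k$ chosen below. Fix one ordering of $\mathcal Y$ throughout.

In environments 1 and 2, list the $y_{ji}$ with $i\notin Q$, then $\mathcal C_k$ in its given order, then the $y_{ji}$ with $i\in Q$. In environment $k\geq3$, list:

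1. the padding vectors of other environments with $i\notin Q$;
2. its own rows $y_{ji}-w_iv_j$ with $i\in Q$;
3. its rows $a_j+\sum_iy_{ji}$ and its fixed vectors, in the given order of $\mathcal C_k(\theta)$;
4. its own rows $y_{ji}-w_iv_j$ with $i\notin Q$;
5. the remaining padding vectors.

Group 2 consists of nodes. Modulo groups 1 and 2, group 3 is the image of $\mathcal C_k(\theta)$ under $\Phi$. Modulo the first three groups, group 4 is a basis of $Y_k$, so it defines a complete flag of $Y_k$. By Fact 1, choose the nodes in $Y_k$ to fit both this flag and the flag given by the fixed ordering of $\mathcal Y$. Group 5 consists of nodes modulo the earlier groups.

Every initial segment in environment $k$ now spans a coordinate subspace. The same holds in environments 1 and 2, since $\Phi$ is the identity modulo $\sum_kY_k$. ∎

The *menu* of an environment $k\ge3$ consists of its fixed vectors, its directions $v_j$, and all $a_j+\theta v_j$ with $\theta$ a subset sum.

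**Lemma 2.** *Fix $P\subseteq\mathcal Y$ and an ordering of $\mathcal B_k$, where $k\ge3$. As $J$ runs through the initial segments, the spaces*

$$F(J)=\langle J\cup P\rangle\cap W$$

*increase from $0$ to $W$. Each is obtained from the preceding one by adding at most one menu vector.*

*Proof.* Put $\theta_j=\sum_{i:\,y_{ji}\notin P}w_i$. Consider a combination of rows that lies in $W+\langle P\rangle$. For each $y_{ji}\notin P$ of environment $k$, the coefficient of $y_{ji}-w_iv_j$ must be minus the coefficient of $a_j+\sum_iy_{ji}$. Hence $F(J)$ is spanned by:

- the fixed vectors in $J$;
- each $v_j$ for which $J$ contains a row $y_{ji}-w_iv_j$ with $y_{ji}\in P$;
- each $a_j+\theta_jv_j$ for which $J$ contains $a_j+\sum_iy_{ji}$ and all rows $y_{ji}-w_iv_j$ with $y_{ji}\notin P$.

One new row adds at most one vector to this list. ∎

Now fix any explanation of $\mathcal B_1,\dots,\mathcal B_K$. By Theorem 3, each padding vector has the same label in environments 1 and 2. Call the other $m$ nodes *core nodes*. Write $x\preceq x'$ if $x\le_1x'$ and $x\le_2x'$.

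For $k=1,2$, let $W_k(x)$ be spanned by the rows of $\mathcal C_k$ with labels $\le_kx$, and let $\Lambda_k$ be spanned by the first $m-1$ rows of $\mathcal C_k$. For a down-set $\Delta$ of $\preceq$, put

$$W(\Delta)=\sum_{x\in\Delta}\big(W_1(x)\cap W_2(x)\big).$$

Let $\Delta^*$ be the down-set generated by the core nodes. Let $x_1,\dots,x_r$ be its maximal elements, and let $\Delta_0=\Delta^*\setminus\{x_1,\dots,x_r\}$.

**Lemma 3.**

*(i) The nodes of a down-set $\Delta$ span $W(\Delta)\oplus\langle P\rangle$, where $P$ consists of the padding vectors with labels in $\Delta$. Thus $\dim W(\Delta)$ is the number of core nodes in $\Delta$.*

*(ii) For $k=1,2$, the $<_k$-last core node $x$ is one of the $x_i$, and $W(\Delta^*\setminus\{x\})=\Lambda_k$.*

*(iii) Some vector on the menu of environment 3 lies in $W(\Delta_0\cup\{x_i\})$ for some $i$.*

*Proof.* (i) The nodes weakly below $x$ span $V_1(\le x)\cap V_2(\le x)$. Both spaces split along $W\oplus\langle\mathcal Y\rangle$, so we can intersect the two parts separately. Summing over $x\in\Delta$ gives the claim.

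(ii) Every other element of $\Delta^*$ precedes $x$ in $<_k$. So $x$ is maximal and $W(\Delta^*\setminus\{x\})\subseteq\Lambda_k$. The dimensions agree.

(iii) Let $P$ be the padding set of $\Delta^*$, which is also that of $\Delta_0$. By Lemma 2, some initial segment $J$ of environment 3 has $F(J)=\langle g\rangle$ for a menu vector $g$. The space

$$\big(\langle J\rangle\cap(W\oplus\langle P\rangle)\big)+\big(W(\Delta_0)\oplus\langle P\rangle\big)=\big(\langle g\rangle+W(\Delta_0)\big)\oplus\langle P\rangle$$

is a coordinate subspace by (i). Its nodes are those of $\Delta_0$ and at most one of the $x_i$. ∎

### B.4 Proof of Theorem 2(a)

Let $W=\mathbb R^3$ and $\delta=\tau_0-\tau_1$. Take $\mathcal C_k=\{u,p_k,q_k\}$ for $k=1,2$, where

$$u=(0,0,1),\quad p_1=(1,\delta,\delta),\quad q_1=(2,1,1),\quad p_2=(3,1,-1),\quad q_2=(4,1,-1).$$

Since $\delta$ is a nonzero integer, any three of these five vectors are independent. Put

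$$\mathcal C_3(\theta)=\{g_\theta,v,f\},\qquad g_\theta=(1,\theta-\tau_1,0),\quad v=(0,1,0),\quad f=(5,1,1).$$

This is a basis for every $\theta$. The number of shifts between environments 1 and 2 is three if $u$ is shifted, and two otherwise.

*Existence.* The following are explanations in $W$, so Lemma 1 applies whichever target is a subset sum.

| $\theta$ | Nodes | Order of $\mathcal C_k$, $k=1,2$ | Order of $\mathcal C_3(\theta)$ |
|---|---|---|---|
| $\tau_0$ | $u,\ g_{\tau_0},\ (3,1,0)$ | $u,p_k,q_k$ | $g_{\tau_0},v,f$ |
| $\tau_1$ | $p_1,\ p_2,\ g_{\tau_1}$ | $p_k,q_k,u$ | $g_{\tau_1},f,v$ |

*Uniqueness of the list.* Take any explanation in $V$, and let $g$ be the menu vector from Lemma 3(iii). Since $\Lambda_1\neq\Lambda_2$, the two orders have different last core nodes. Hence $r\in\{2,3\}$.

Suppose $r=2$, with $x_k$ last in order $k$. Lemma 3(ii) gives $g\in\Lambda_1\cup\Lambda_2$. The third core node $x_0$ lies below a maximal one, say $x_2$. Then $x_0$ is the first core node in order 1. Since $W_1(x_0)\cap W_2(x_0)\ne0$, the first row of $\mathcal C_1$ lies in $\Lambda_2$, so it is $u$. Therefore $u$ is unshifted by Proposition 2, and both $\Lambda_k$ contain $u$.

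Suppose $r=3$. Then $g$ spans a line $W_1(x_i)\cap W_2(x_i)$. So $g$ is a multiple of one of the five rows, or $g\in\Lambda_1\cap\Lambda_2$.

If $\tau_1$ is not a subset sum, no menu vector is a multiple of one of the five rows or lies in a plane spanned by two rows of $\mathcal C_2$. Hence $r=2$ and $u$ is unshifted.

If $\tau_0$ is not a subset sum, no menu vector lies in any of the four planes $\langle u,p_k\rangle,\langle u,q_k\rangle$. Hence $r=3$, and neither $\Lambda_k$ contains $u$. So $u$ is last in both $\mathcal C_1$ and $\mathcal C_2$, and Proposition 2 shows that it is shifted. ∎

### B.5 Proofs of Theorem 2(b) and Corollary 2

Use (4) with $m\ge2$. We impose two conditions on $L,R,D$.

- **(C1)** Every set of vectors drawn from the two menus, the $z_t$ and the $u_t$ has the rank that it has when the free entries are indeterminates.
- **(C2)** No menu vector with a nonzero coefficient on $D_j$ lies in a proper subspace of the form $W(\Delta)$.

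The spaces $W(\Delta)$ belong to a family of size at most $(m!)^2\,2^{(m+1)^2}$ that depends only on $\mathcal C_1,\mathcal C_2$. Both conditions therefore follow from the nonvanishing of $2^{\mathrm{poly}(m,n)}$ nonzero polynomials of degree at most $m$. By the Schwartz–Zippel lemma [17], random integers with $\mathrm{poly}(m,n)$ bits satisfy them except with exponentially small probability. Condition (C1) also makes each $\mathcal B_k$ a basis.

**Lemma 4.** *Suppose $\tau_0$ is not a subset sum, and let $\Pi=\langle z_t,z_{t+1}\rangle$. For $k=3,4$, take a chain of subspaces as in Lemma 2, and let $F_k$ be its first member that meets $\Pi$ nontrivially. Then $u_t\notin F_3$ and $u_t\notin F_4$, but $u_t\in F_3+F_4$.*

*Proof.* Each $\lambda_k=F_k\cap\Pi$ is a line. It suffices to show that $\lambda_3,\lambda_4,\langle u_t\rangle$ are distinct. By (C1), we may fix the two sequences of menu vectors as formal expressions. Then $F_3,\lambda_3$ are rational functions of $(L,D)$, and $F_4,\lambda_4$ are rational functions of $(R,D)$.

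The linear map sending $z_{t+1}$ to $z_{t+1}+z_t$ and fixing the other $z_i$ preserves $\Pi$ and the parameter space of $(L,D)$. If $\lambda_3$ is constant, it is fixed by this map, so it equals $\langle z_t\rangle$. Symmetrically, a constant $\lambda_4$ equals $\langle z_{t+1}\rangle$. In particular, neither is identically $\langle u_t\rangle$.

Suppose $\lambda_3\equiv\lambda_4$. This common function $\lambda$ depends only on $D$ and is not constant. So it depends on some $D_j$.

Write $F_3=F^-+\langle D_j+\beta L_j\rangle$, where $\beta$ is a constant and $F^-$ does not involve $D_j$. We have $F^-\cap\Pi=0$, since otherwise $\lambda$ would not depend on $D_j$. As $F_3$ meets $\Pi$ for generic $D_j$, it follows that $F^-\oplus\Pi=W$.

Thus $F_3$ is a hyperplane, and $\lambda$ is spanned by the projection of $D_j+\beta L_j$ onto $\Pi$ along $F^-$. The kernel of the derivative of $\lambda$ with respect to $D_j$ is therefore $F_3$. The same argument shows that this kernel is $F_4$. Hence $F_3\equiv F_4$, and this hyperplane depends only on $D$.

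Because $\tau_0$ is not a subset sum, every menu vector with index $j$ has a nonzero coefficient on $L_j$ or $R_j$. So the hyperplane contains vectors $L_j+\alpha D_j$ and $R_j+\alpha'D_j$, with constants $\alpha,\alpha'$. Varying $L_j$ shows that it contains $z_1,\dots,z_j$. Varying $R_j$ shows that it contains $z_j,\dots,z_m$. This is impossible for a hyperplane. ∎

*Existence.* At $\theta=\tau_1$, the nodes $z_1,\dots,z_m$ explain (4). At $\theta=\tau_0$, list the $u_t$ first in $\mathcal C_1$ and $\mathcal C_2$, so that they define one flag. The bases $\mathcal C_3(\tau_0)=\mathcal C_4(\tau_0)$ define a second flag, and Fact 1 gives an explanation. In either case Lemma 1 applies.

Now take any explanation in $V$. The $m+1$ vectors $z_1,z_m,u_1,\dots,u_{m-1}$ satisfy exactly one linear relation, and it involves all of them. By Proposition 2,

$$u_t\text{ is shifted}\iff\text{each of the other }m\text{ vectors precedes it in environment 1 or 2}. \tag{5}$$

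*If $\tau_1$ is not a subset sum, exactly one node shifts.* Every menu vector has a nonzero coefficient on its $D_j$. Lemma 3(iii) and (C2) then force $r=1$, so $\Lambda_1=\Lambda_2$. Any $m$ of the $m+1$ vectors are independent, so both orders list all the $u_t$ before $z_1$ or $z_m$. By (5), no $u_t$ is shifted.

*If $\tau_0$ is not a subset sum, exactly $m$ nodes shift.* Suppose some $u_t$ is unshifted. Choose the first such row in environment 1, and let $x$ be its label. No other $u_s$ precedes it in both environments, since $u_s$ would then be unshifted by (5).

The rows of $\mathcal C_1\cup\mathcal C_2$ that weakly precede $u_t$ in either environment omit one of the $m+1$ vectors, so they are independent. Hence $W_1(x)\cap W_2(x)=\langle u_t\rangle$. By Lemma 3(i), there is $P\subseteq\mathcal Y$ such that $\langle P\rangle$ is a coordinate subspace and

$$\langle P\rangle+\langle u_t\rangle=\langle P\rangle+\langle h_x\rangle.$$

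Apply Lemmas 2 and 4 with this $P$, and let $J_3,J_4$ be the initial segments giving $F_3,F_4$. The coordinate subspaces $\langle J_3\cup P\rangle$ and $\langle J_4\cup P\rangle$ both omit $h_x$, while their sum contains it. This is a contradiction. So all $u_t$ are shifted, as is the unshared row $z_1$.

Finally, $d=m(2n+1)$. Choosing $m=\lceil(2n+2)^{1/\varepsilon}\rceil$ gives $m\ge d^{1-\varepsilon}$, with an instance of polynomial size. The self-reduction accepts only after finding a solution, so the assumed algorithm would put Subset Sum in $\mathrm{RP}$. This proves Theorem 2(b).

For Corollary 2, take $n=0$, $\tau_1=0$ and $\tau_0=1$, so that $d=m$. With only three environments, list the shared rows of $\mathcal B_1,\mathcal B_2$ first. These two environments then define one flag, and Fact 1 gives an explanation with a single shift. ∎

### B.6 Proof of Theorem 2(c)

Take a CNF formula in which each clause has two or three distinct variables. For each variable $i$, introduce a plane $\Pi_i=\langle a_i,b_i\rangle$, and put $u_i=b_i-a_i$ and $c_i=a_i+b_i$. Let $V=\bigoplus_i\Pi_i$ and $\mathcal B_1=\bigcup_i\{a_i,u_i\}$. The other environments are the following modifications of $\mathcal B_1$.

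1. For each $i$, three environments replace $\{a_i,u_i\}$ by $\{b_i,u_i\}$, $\{a_i,c_i\}$ and $\{b_i,c_i\}$, respectively. Environment 2 is the first of these for $i=1$.
2. For each ordered pair of rows $f,g\in\mathcal B_1$ from different planes, two environments replace $f$ by $f+g$ and by $f-g$.
3. Each clause has one environment. For its $s$-th literal, on variable $i$, put $(f_s,g_s)=(u_i,a_i)$ if the literal is positive and $(a_i,u_i)$ otherwise. Replace each $f_s$ by $f_s+g_{s-1}$, with cyclic indices.

Take any explanation. We first show that every $\Pi_i$ is a coordinate subspace. Consider the three environments containing $f$, $f+g$ and $f-g$, the first being $\mathcal B_1$. By Theorem 3, their rows outside $\langle f,g\rangle$ keep their labels. So the remaining two rows use the same two labels in all three.

If $\operatorname{supp}(g)$ contained both labels, then $g$ would be the later of these two rows in all three environments. By Proposition 2, its three labels would be pairwise different, which is impossible. Hence $\ell_1(f)\notin\operatorname{supp}(g)$. As this holds for all such $f,g$, each $\Pi_i$ is a coordinate subspace.

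If some rows of an environment span a coordinate subspace, the first of them is a multiple of a node. Apply this to the four bases of $\Pi_i$. Up to scale, its nodes must be $\{a_i,b_i\}$ or $\{u_i,c_i\}$. Call variable $i$ true in the first case and false in the second. Then $g_s$ is a node exactly when its literal is true.

In a clause environment, the rows $g_s$ and $f_s+g_{s-1}$ span a coordinate subspace, so one of them is a node. It must be some $g_s$, since every node lies in one plane. The assignment therefore satisfies the formula.

Conversely, every satisfying assignment gives an explanation. Environment 1 and those of type 1 can be ordered plane by plane. For type 2, list the plane of $g$ first. For type 3, start with $g_s$ for a true literal, continue through the other planes of the clause in cyclic order, and finish with $f_s+g_{s-1}$.

The row $u_1$ is shifted between environments 1 and 2 exactly when variable 1 is true. So the promise holds whenever the formula is satisfiable and forces that variable, and $|S^{(1,2)}|$ reveals the forced value. If the variable is not forced, either value preserves satisfiability. Fixing variables one at a time, and eliminating unit clauses between steps, solves 3SAT. ∎
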